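# Learning Relation-Substitutable Context-Free Languages without Typing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuriyama (2014) proved that, for a fixed recognizable equivalence relation $\sim$, the $\sim$-substitutable context-free languages are identifiable in the limit from positive examples with polynomial time and data. The known proofs first type the target grammar with a finite monoid. We show that this step can be deleted. One short induction on the untyped grammar gives the theorem, for the same algorithm and the same characteristic set. The induction uses only that $\sim$ has finitely many classes, so it also covers relations for which typing is impossible.

**Keywords.** Grammatical inference; Substitutable languages; Positive data; Characteristic sets; Equivalence relations of finite index.

## 1 Introduction

Clark and Eyraud [1] showed that substitutable context-free languages can be learned efficiently in Gold's model [2]. Yoshinaka [7] extended their result to $k,l$-substitutable languages. Kuriyama [5] extended it to languages in which substitution is guarded by a recognizable equivalence relation $\sim$.

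Kuriyama's proof builds the product of the target grammar with a finite monoid. It checks that each new nonterminal derives strings of a single type and that the language is unchanged. It then simulates the product grammar inside the hypothesis. The recent revision of that paper dispenses with Chomsky normal form but keeps the product [6, Section 5.1]. It also observes that the result follows from Yoshinaka's many-sorted framework [9], again applied to a typed grammar.

Typing is needed there because *one* nonterminal of the hypothesis is asked to derive everything that a target nonterminal $A$ derives. We ask only that each string of $A$ be derived from *some* member of a finite set of representatives of $A$. The representative at a node of a derivation tree is picked after those at its children, and it need not be equivalent to the string being derived. So we never need to know how $\sim$ behaves under concatenation. The monoid, the product grammar and its two correctness proofs all drop out, and no other construction replaces them. What remains is Lemma 6.

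## 2 Preliminaries

We write $\#X$ for the cardinality of a set $X$, $\Sigma$ for a finite alphabet, and $\lambda$ for the empty string. The distribution of a string $x$ in $L\subseteq\Sigma^*$ is the set of contexts $D_L(x)=\{(u,v)\mid uxv\in L\}$. Strings are ordered by length and then lexicographically. Contexts are ordered by total length, with ties broken in any fixed way.

For a context-free grammar (CFG) $G=(V,\Sigma,P,S)$ and $\alpha\in(V\cup\Sigma)^*$, put $L(\alpha)=\{w\in\Sigma^*\mid\alpha\Rightarrow_G^*w\}$ and $L(G)=L(S)$. The size of $G$ is the total number of symbols in its rules. We call $G$

- *reduced* if every nonterminal occurs in a derivation of a terminal string from $S$;
- *$\lambda$-free* if no rule has an empty right side;
- *binary* if every right side has length 1 or 2.

The following textbook fact (see [4]) is obtained by cutting long right sides into pairs, then removing $\lambda$-rules, then removing useless symbols. Unit rules may stay.

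**Fact 1.** If a CFG $G$ generates a nonempty string, then $L(G)\setminus\{\lambda\}$ has a reduced binary CFG whose size is linear in that of $G$.

A *presentation* of a nonempty language $L$ is an infinite sequence whose set of terms is $L$. An algorithm *identifies $L$ in the limit* if, on every presentation, its outputs are eventually one fixed grammar for $L$.

The algorithm below builds a grammar $\hat G(K)$ from a finite sample $K$. A finite set $C\subseteq L$ is *characteristic* for $L$ if $L(\hat G(K))=L$ for all finite $K$ with $C\subseteq K\subseteq L$ (cf. [3]). *Polynomial time* means that each update takes time polynomial in the total size of the examples read. *Polynomial data* has the sense that [5] inherits from [1]: some characteristic set has polynomially many strings in the size of the target grammar. The lengths of these strings are treated in Remark 11.

**Characteristic Set (Clark and Eyraud, 2007).** Let $G$ be reduced. Let $\omega(\alpha)$ be the least string of $L(\alpha)$, and let $(u_A,v_A)$ be the least context with $S\Rightarrow_G^*u_AAv_A$. Define
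$$CS(G)=\{u_A\,\omega(\beta)\,v_A\mid A\to\beta\in P\}.$$
Note that $(u_S,v_S)=(\lambda,\lambda)$ and $\omega(\alpha\beta)=\omega(\alpha)\omega(\beta)$.

## 3 Class Definition and Comparison with Kuriyama's Class

From now on, $\sim$ is a fixed decidable equivalence relation on $\Sigma^*$ with a finite number $m$ of classes.

**Definition 2.** A language $L$ is *$\sim$-substitutable* if, for all nonempty strings $x,y$,
$$x\sim y\ \text{ and }\ D_L(x)\cap D_L(y)\neq\emptyset\quad\Longrightarrow\quad D_L(x)=D_L(y).$$

In [5] the implication is required for empty strings too. Omitting them, as in [6], can only enlarge the class.

The relations of [5] are *recognizable*: there are a homomorphism $h$ from $\Sigma^*$ to a finite monoid $M$ and a set $F\subseteq M^2$ such that $x\sim y$ iff $(h(x),h(y))\in F$. Our setting includes them.

**Claim.** A recognizable equivalence relation has at most $\#M$ classes and is decidable in linear time.

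**Proof.** If $h(x)=h(y)$, then $(h(x),h(y))=(h(x),h(x))\in F$, so $x\sim y$. The value of $h$ is computed in one scan. ∎

For comparison with [5], call a reduced $\lambda$-free CFG *typed* if $S$ occurs on no right side and $h$ is constant on $L(A)$ for each nonterminal $A\ne S$. The normal form of [5, Lemma 7], with useless symbols deleted, is typed. The result to be reproved is the following.

**Learning Theorem (Kuriyama, 2014: Theorem 10 and Proposition 12).** Let $\sim$ be recognizable. If a typed grammar $G_*$ generates a $\sim$-substitutable language $L_*$, then $L_*\subseteq L(\hat G(K))$ for every sample $K\supseteq CS(G_*)$. The $\sim$-substitutable context-free languages are identifiable in the limit with polynomial time and data.

## 4 Lemma on Representatives in an Untyped CFG

Let $G$ be any reduced $\lambda$-free CFG.

**Definition 3.** For $X\in V\cup\Sigma$, divide $L(X)$ into $\sim$-classes, and let $R(X)$ consist of the least string of each. Thus $R(a)=\{a\}$ for a letter $a$. For a right side $\beta=X_1\cdots X_r$, let $R(\beta)$ be the concatenation $R(X_1)\cdots R(X_r)$. Define
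$$CS_\sim(G)=\{u_A\,x\,v_A\mid A\to\beta\in P,\ x\in R(A)\cup R(\beta)\}.$$

**Lemma 4.** $CS_\sim(G)$ is a finite subset of $L(G)$. If $G$ is binary, it has at most $m\,\#V+m^2\,\#P$ strings.

**Proof.** We have $R(A)\cup R(\beta)\subseteq L(A)$ for every rule $A\to\beta$, and $\#R(X)\le m$ for every symbol $X$. ∎

The next remark is not needed for learnability. It shows that we recover the exact characteristic set of [5].

**Remark 5.** If $\sim$ is recognizable and $G$ is typed, then $CS_\sim(G)=CS(G)$. Indeed, $R(X)=\{\omega(X)\}$ for each symbol $X$ of a right side $\beta$, so $R(\beta)=\{\omega(\beta)\}$. Moreover, any $x\in R(A)$ lies in $L(\beta)$ for some rule $A\to\beta$. As $h$ is constant on $L(\beta)$, all strings of $L(\beta)$ are equivalent to $x$. Hence $x=\omega(\beta)$ by minimality.

## 5 Learning Algorithm

We use the algorithm of [5]. For a finite sample $K$, the grammar $\hat G(K)$ has a start symbol $\hat S$ and a nonterminal $[x]$ for each nonempty substring $x$ of a string in $K$. It has all rules of the following forms over these nonterminals:

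1. $\hat S\to[w]$, for $w\in K\setminus\{\lambda\}$;
2. $[xy]\to[x][y]$, and $[a]\to a$ for letters $a$;
3. $[x]\to[y]$, if $x\sim y$ and $D_K(x)\cap D_K(y)\ne\emptyset$.

To allow targets containing $\lambda$, we add $\hat S\to\lambda$ when $\lambda\in K$, as in [6].

> **Data:** a presentation $w_1,w_2,\dots$
>
> **Result:** one hypothesis after each example
>
> Begin with a grammar $H$ that has no rules.
>
> **For** $n=1,2,\dots$: if $w_n\notin L(H)$, replace $H$ by $\hat G(\{w_1,\dots,w_n\})$. In either case, output $H$.

Let $L_*$ be a $\sim$-substitutable context-free language, and let $K\subseteq L_*$ be finite. We begin with the usual soundness argument [1, 5].

**Claim.** $K\subseteq L(\hat G(K))\subseteq L_*$.

**Proof.** The start rules and the rules of form 2 generate $K$. For the second inclusion, erase the brackets throughout a derivation from $\hat S$. After the first step we see a string of $K\subseteq L_*$. A rule of form 2 does not change the string we see. A rule of form 3 replaces a substring $x$ by $y$, where $D_{L_*}(x)=D_{L_*}(y)$ by Definition 2. So the string stays in $L_*$. ∎

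If $L_*\subseteq\{\lambda\}$, the Claim shows that $L_*$ itself is characteristic. Otherwise we work under the following premise.

**Learning Premise.** $G_*=(V,\Sigma,P,S)$ is any reduced $\lambda$-free CFG for $L_*\setminus\{\lambda\}$. The sample $K$ contains $CS_\sim(G_*)$, and it contains $\lambda$ if $L_*$ does.

**Lemma 6.** For every $A\in V$ and $w\in L(A)$, there is $x\in R(A)$ with $[x]\Rightarrow^*_{\hat G(K)}w$.

**Proof.** We use induction on the length of a derivation of $w$ from $A$ in $G_*$. Let its first rule be $A\to\beta=X_1\cdots X_r$, and let $w=w_1\cdots w_r$, where $X_i$ derives $w_i$.

For each $i$ there is $x_i\in R(X_i)$ with $[x_i]\Rightarrow^*w_i$. If $X_i$ is a nonterminal, this is the induction hypothesis. If $X_i$ is a letter $a$, then $a$ occurs in $CS_\sim(G_*)$ and we use $[a]\to a$.

The string $y=x_1\cdots x_r$ belongs to $R(\beta)\subseteq L(A)$, so $x\sim y$ for some $x\in R(A)$. Both $u_Axv_A$ and $u_Ayv_A$ are in $K$ by Definition 3. One rule of form 3, followed by rules of form 2, now gives
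$$[x]\ \Rightarrow\ [y]\ \Rightarrow^*\ [x_1]\cdots[x_r],$$
and the last expression derives $w_1\cdots w_r=w$. ∎

**Theorem 7.** The learning premise implies $L(\hat G(K))=L_*$.

**Proof.** Let $w\in L_*$ be nonempty. Lemma 6 gives $x\in R(S)$ with $[x]\Rightarrow^*w$. Since $x=u_Sxv_S\in K$, we have $\hat S\Rightarrow[x]\Rightarrow^*w$. The Claim covers $w=\lambda$ and gives the reverse inclusion. ∎

By Remark 5, the first assertion of the Learning Theorem is the special case in which $G_*$ happens to be typed.

**Corollary 8.** The algorithm identifies every nonempty $\sim$-substitutable context-free language $L_*$ in the limit.

**Proof.** By Lemma 4 and Theorem 7, the examples include a characteristic set from some time on. If $H$ is replaced after that time, it generates $L_*$ and is never replaced again. Otherwise one grammar $H$ is kept forever. By the Claim and the update rule, each hypothesis generates a subset of $L_*$ containing all examples read so far. Hence $L(H)=L_*$ in this case too. ∎

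## 6 Polynomial Time and Data

**Lemma 9.** If $\sim$ is decidable in polynomial time, then each update takes polynomial time.

**Proof.** Let $K$ be the set of examples read, and put $N=\sum_{w\in K}(|w|+1)$. There are at most $N^2$ triples $(u,x,v)$ with $uxv\in K$ and $x\neq\lambda$. Each gives at most $N$ rules of form 2. The rules of form 3 are found by examining the at most $N^4$ pairs of triples, with one comparison of contexts and one test of $\sim$ for each pair. The start rules are read off $K$.

Thus every hypothesis so far has polynomial size and is built in polynomial time. The test $w_n\in L(H)$ is context-free parsing, which is polynomial in $|w_n|$ and the size of $H$. ∎

**Proposition 10.** Let $\sim$ be an equivalence relation with $m<\infty$ classes that is decidable in polynomial time. Then the $\sim$-substitutable context-free languages are identifiable in the limit with polynomial time and data. A target generated by an arbitrary CFG of size $g$ has a characteristic set of $O(m^2g)$ strings.

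**Proof.** Corollary 8 gives identification and Lemma 9 gives the time bound. The data bound is trivial if $L_*\subseteq\{\lambda\}$. Otherwise, take $G_*$ from Fact 1 and apply Lemma 4 and Theorem 7. ∎

By the Claim of Section 3, this contains the second assertion of the Learning Theorem, whose proof is now complete.

**Remark 11.** Let $G_*$ be binary, and let $t$ be the greatest length of a string in $\bigcup_{A\in V}R(A)$. Then every string of $CS_\sim(G_*)$ has length at most $(\#V+1)t$. Indeed, $A$ is reached from $S$ by a chain of at most $\#V-1$ rules. Each leaves at most one other symbol, and that symbol derives a string of length at most $t$. So $|u_Av_A|\le(\#V-1)t$, and the inserted string has length at most $2t$.

If $G_*$ is also typed, Remark 5 gives $t\le2\tau$, where $\tau=\max_A|\omega(A)|$ is its *thickness*. For the grammars of [5], the total length is therefore polynomial in size and thickness, which is the measure used in [7].

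Some such parameter is unavoidable. The language $\{a^{2^n}\}$ is $\sim$-substitutable and has a grammar of size $O(n)$, yet its characteristic set must contain its only string. The revision [6] studies when the thickness of an untyped grammar suffices. That question is separate from the theorem of [5], and we do not treat it.

## 7 Example of a Relation That Cannot Be Typed

This section is not part of the proof. It shows that Lemma 6 does not rest on a hidden typing, and that Proposition 10 is strictly more general than the learnability result of [5].

Let $\Sigma=\{a\}$, and let $s(i)$ be the sum of the binary digits of $i$. Put $a^i\sim a^j$ iff $s(i)\equiv s(j)\pmod 2$. This is the Thue–Morse colouring. It has two classes and is decidable in polynomial time, so Proposition 10 applies.

We use a well-known property of this colouring:

$(*)$ For all $p\ge0$ and $n\ge1$, there is a positive multiple $d$ of $n$ such that $a^i\not\sim a^{i+d}$ for all $0\le i\le p$.

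To see this, take an odd $j$ with $2^j\ge n$. The number
$$n(2^j-1)=(n-1)2^j+\bigl((2^j-1)-(n-1)\bigr)$$
has digit sum $s(n-1)+(j-s(n-1))=j$. With $d=2^pn(2^j-1)$, we get $s(i+d)=s(i)+j$ for $i\le p$.

**Claim.** (1) In any CFG over $\Sigma$, every nonterminal that derives infinitely many strings derives strings of both classes. In particular, no grammar for the $\sim$-substitutable language $a^+$ can be typed by the classes of $\sim$.

(2) For every recognizable equivalence relation $\sim'$, some finite language is $\sim$-substitutable but not $\sim'$-substitutable.

**Proof.** (1) By the pumping lemma, an infinite $L(A)$ contains $\{a^{p+kn}\mid k\ge0\}$ for some $p\ge0$ and $n\ge1$. Apply $(*)$. A grammar for $a^+$ in which $S$ occurs on no right side must have such a nonterminal $A\ne S$.

(2) Let $h$ recognize $\sim'$, and choose $n\ge1$ such that $h(a^n)$ is idempotent. Take $d$ from $(*)$ with $p=n$, and let $L=\{a^n,a^{n+d}\}$. Two distinct strings with a common context in $L$ are $a^i$ and $a^{i+d}$ for some $i\le n$. They are not $\sim$-equivalent, so $L$ is $\sim$-substitutable.

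On the other hand, $n$ divides $d$, so $h(a^n)=h(a^{n+d})$ and $a^n\sim'a^{n+d}$. These strings share the context $(\lambda,\lambda)$, but only $a^n$ has the context $(\lambda,a^d)$. ∎

## Acknowledgements

The language class, the algorithm and the theorem for recognizable relations are Kuriyama's [5]. The substring grammar, the soundness, convergence and running-time arguments, and the simulation of a rule by a substitution followed by splitting come from Clark and Eyraud [1] and Yoshinaka [7]. Describing a nonterminal by finitely many of its strings also occurs, in learning with membership queries, in the finite kernel property [8]. The contribution here is the existential induction hypothesis of Lemma 6, with the resulting removal of typing and of recognizability.
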